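# Robust Tensor Ring Completion without Incoherence for Integer Data at Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust tensor ring completion aims to explain as many entries of a tensor as possible by a low-rank ring. Known guarantees solve a relaxation of this problem under incoherence and restrictions on the errors. We treat the number of wrong entries directly. Let $\mathcal T$ be an arbitrary tensor with $N=n^d$ integer entries of $B$ bits, and fix the ring rank. We give an algorithm whose fraction of mispredicted entries is at most $\varepsilon$ more than that of the best real tensor ring of this rank. Its output evaluates any entry quickly but need not itself be a ring. Up to a factor $\mathrm{poly}(B,d,1/\varepsilon,\log n)$, it reads $\sqrt N$ uniformly random entries, or $n$ entries from a nonadaptive random design. Its running time is polynomial in the number of entries read, and the degree of the sample bound grows with the rank. For large $N$, it follows that every integer ring of fixed rank is recovered on all but an $\varepsilon$ fraction of its entries under randomly located errors of any fixed rate below $1/2$, chosen independently of the sampling. Recovery is exact if the row and column spaces of the unfoldings contain no very sparse vectors.

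**Index Terms**—Robust tensor ring completion, robust principal component analysis, agnostic learning, $p$-adic absolute value, Chinese remaindering with errors

## I. INTRODUCTION

Measured data often contain entries that are simply wrong. Robust principal component analysis (RPCA) [1] models such data as a low-rank part plus a sparse part. The underlying problem is

$$\min_{\mathcal L}\ \|\mathcal T-\mathcal L\|_0,\quad\text{s. t. }\operatorname{rank}(\mathcal L)\le r. \tag{1}$$

For high-order data, a natural notion of rank comes from the tensor ring (TR) decomposition [2]. Huang, Liu and Zhu [3] relax (1) using an $\ell_1$ norm and the nuclear norms of balanced TR unfoldings. They state a recovery guarantee from about $r^2\sqrt N$ samples, up to logarithmic factors, for incoherent rings with a small constant rate of randomly located errors. Related guarantees exist for Tucker rank [4] and tubal rank [5].

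These hypotheses are restrictive at high order, which is where rings are most useful. Coherence can grow exponentially with the order even at rank one. Section V gives a fully observed rank-one tensor on which every such relaxation fails at every constant error rate. We therefore ask whether one can compete with the optimum of (1), from few entries, with no assumption on the ring or on the errors.

Earlier work covers parts of this question.

- [6] completes well-spread tensor trains (TT), and [7] recovers trains from Gaussian measurements with outliers.
- [8], [9] give prediction guarantees in absolute or squared loss against incoherent tensors of low CP rank.
- For matrices, [10] completes most rows and columns without incoherence when there are no gross errors. For a fully observed matrix of fixed rank, [11] gives an approximation scheme for (1).
- Cross interpolation [12] and the learning of multiplicity automata [13] recover trains from error-free queries. Finite automata can be learned despite random persistent errors [14].
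- [15], [16] learn matrix product states agnostically, in fidelity, from copies of a quantum state.

To our knowledge, no efficient completion method was known to compete with (1) on arbitrary integer data. Our contributions are as follows.

1. For fixed rank and $B$-bit integer data, we match the optimum of (1) up to $\varepsilon N$ entries, with a predictor that need not have low rank (Theorem 1). The competing ring may have arbitrary real cores. The errors may have any rate and any locations, provided they are fixed before sampling. For bounded real data we obtain the analogous result in $\ell_1$ loss.
2. For large $N$, we recover almost all entries of every integer ring of fixed rank under randomly located errors of any rate below $1/2$ (Theorem 2).
3. Under a support condition weaker than incoherence, we recover such a ring exactly (Theorem 3). A further fraction of every slice, independent of $n$ and $d$, may be corrupted adversarially.

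The main idea is to predict the data modulo many small primes. A real ring has no obvious reduction modulo a prime $q$. However, the $q$-adic absolute value extends to $\mathbb R$, and the residue classes it defines have unfoldings of bounded VC dimension. A spectral sweep can compete with all such classes at once. List decoding then reassembles the integers with almost no loss of accuracy.

Several ingredients are borrowed. The sweep is a sampled TT-SVD [17], analyzed as in the improper learner of [15], with the pair estimator of [18]. Covers of the rows of unfoldings are used in [19]. The boosting step follows [20], [21], and the list decoder is that of [22]. The use of a $q$-adic absolute value on $\mathbb R$ goes back to [23], and the VC bound is a case of the combinatorics of non-archimedean convex sets [24].

Section II fixes notation. Section III states the guarantees, and Section IV gives the algorithms. Section V presents examples, and Section VI concludes. The remaining proofs are in the appendices.

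## II. NOTATIONS AND PRELIMINARIES

### A. Notations about tensor ring decomposition

Let $n,d\ge2$ and $N=n^d$. A tensor is a real function on $[n]^d$. It has TR rank at most $r$ if

$$\mathcal L(x)=\operatorname{tr}\big(\mathbf G_1(x_1)\cdots\mathbf G_d(x_d)\big)$$

for real matrices of size at most $r\times r$. The unfolding $\mathcal L_{[k]}$ has rows indexed by prefixes $z\in[n]^k$ and columns indexed by suffixes $y\in[n]^{d-k}$.

Let $\mathbb T_R$ be the set of real tensors with $\operatorname{rank}\mathcal L_{[k]}\le R$ for all $k$. Cutting a ring severs two bonds, so **every ring of rank at most $r$ lies in $\mathbb T_{r^2}$**. We work with this larger class.

A tensor is *$B$-bit*, for $B\ge1$, if its entries are integers of absolute value at most $2^B$. Fixed-point data have this form after scaling. A *slice* is a set $\{x:x_k=i\}$. For uniform $x$, write

$$\operatorname{dist}(\mathcal X,\mathcal Y)=\Pr[\mathcal X(x)\ne\mathcal Y(x)],\qquad \langle f,g\rangle=\mathbb E[f(x)g(x)],\qquad \|f\|^2=\langle f,f\rangle .$$

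For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm.

Let $\mathbb G_\nu$ be the set of $\{0,1\}$-valued tensors $g$ such that, for every $k$, the rows of $g_{[k]}$ form a set system of VC dimension at most $\nu$. That is, on any $\nu+1$ columns, some binary pattern occurs in no row.

### B. Sampling schemes

*Uniform sampling* draws positions independently and uniformly from $[n]^d$.

*Paired sampling* draws independent *batches*. For each $k\in[d]$ and $j\in[n]$, a batch contains one independent pair of positions $(z,y),(z',y)$. Here $z,z'$ are independent and uniform in $[n]^k$, and $y$ is uniform among the suffixes whose last index is $j$. For $k=d$ the suffix is empty and $j$ is only a counter. Thus a batch has $2dn$ positions, and the $2n$ positions with $k=d$ are independent and uniform.

In both schemes the positions are independent of the data.

### C. Preliminaries

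We use the following known results.

**F1** (see [23]). For each prime $q$, the $q$-adic absolute value extends from $\mathbb Q$ to a multiplicative absolute value on $\mathbb R$ satisfying $|a+b|_q\le\max(|a|_q,|b|_q)$. An integer $a$ has $|a|_q<1$ if $q$ divides $a$, and $|a|_q=1$ otherwise.

**F2** [25]. A set system of VC dimension at most $\nu$ on a finite set has a subfamily of size at most $e(\nu+1)(2e/\zeta)^\nu$ that approximates every member within normalized Hamming distance $\zeta$.

**F3** [26]. Let $\mathbf X_1,\dots,\mathbf X_m$ be independent centered $p\times p$ matrices with $\|\mathbf X_i\|\le a$ and $\|\mathbb E\mathbf X_i\mathbf X_i^T\|,\|\mathbb E\mathbf X_i^T\mathbf X_i\|\le v$. Then

$$\Pr\Big[\Big\|\frac1m\sum_i\mathbf X_i\Big\|\ge t\Big]\le2p\exp\Big(-\frac{mt^2}{2v+2at/3}\Big).$$

**F4** [27]. In a full-rank integer lattice of dimension $D+1$ and determinant $\Delta$, a nonzero vector of length at most $2^{D/4}\Delta^{1/(D+1)}$ can be found in polynomial time. So can the integer roots of a nonzero integer polynomial.

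**F5** [28]. A set system of VC dimension at most $\nu$ on $m$ points has at most $(m+1)^\nu$ members. With probability at least $1-\beta$, a sample of $O(\kappa^{-2}(\nu+\log(1/\beta)))$ independent points estimates the measures of all members within $\kappa$.

Running times count arithmetic operations. A symmetric eigendecomposition is charged at cubic cost.

## III. SAMPLING FOR ROBUST TENSOR COMPLETION VIA TENSOR RING

For $0<\varepsilon,\beta<1/2$, put

$$K=(Bd/\varepsilon)^{CR}\log^2(2n/\beta), \tag{2}$$

where $C$ is a sufficiently large absolute constant. An algorithm is *within budget* if it reads at most **$Kn$ entries under paired sampling, or $K\sqrt N$ entries under uniform sampling**. Each theorem holds for both schemes.

**Theorem 1** (Arbitrary data). *There are algorithms within budget, with running time polynomial in the budget, that have the following guarantees. Each returns a procedure that evaluates any entry of a tensor $\mathcal H$ in time $(Bd/\varepsilon)^{O(R)}$.*

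*(a) For every $B$-bit tensor $\mathcal T$, with probability at least $1-\beta$,*

$$\operatorname{dist}(\mathcal H,\mathcal T)\le\min_{\mathcal L\in\mathbb T_R}\operatorname{dist}(\mathcal L,\mathcal T)+\varepsilon .$$

*(b) For every real tensor $\mathcal T$ with entries in $[0,1]$, taking $B=1$ in (2), with probability at least $1-\beta$,*

$$\mathbb E|\mathcal H-\mathcal T|\le\inf_{\mathcal L\in\mathbb T_R}\mathbb E|\mathcal L-\mathcal T|+\varepsilon .$$

The additive term is unavoidable. A tensor with one nonzero entry has rank one, and $o(N)$ samples usually miss that entry.

We next consider recovery of a ground truth in the following *corruption model*. Let $\mathcal L\in\mathbb T_R$ be $B$-bit. A random set $\Gamma$ contains each position independently with probability $\gamma<1/2$. An adversary knows $\mathcal L$ and $\Gamma$, but not the sample positions. It chooses a further set $\Sigma$ and any real tensor $\mathcal T$ that equals $\mathcal L$ outside $\Gamma\cup\Sigma$.

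**Theorem 2** (Recovery of almost all entries). *In the corruption model, suppose $|\Sigma|\le\eta N$ and $N\ge K^4$. With the resources of Theorem 1, one obtains with probability at least $1-\beta$ a tensor $\mathcal H$ satisfying*

$$\operatorname{dist}(\mathcal H,\mathcal L)\le\frac{2\eta+\varepsilon}{1-2\gamma}.$$

For $0<\delta\le 1$, call a matrix *$\delta$-spread* if every nonzero vector in its row space or column space has at least a $\delta$ fraction of nonzero coordinates. Call $\mathcal L$ $\delta$-spread if $\mathcal L_{[1]},\dots,\mathcal L_{[d-1]}$ are. This condition places no restriction on magnitudes or singular values.

**Theorem 3** (Exact recovery). *In the corruption model, let $\mathcal L\ne0$ be $\delta$-spread, and set*

$$\varepsilon=c_0(1-2\gamma)^2\delta^4/R^3,$$

*where $c_0>0$ is a small absolute constant. Suppose that $\Sigma$ contains at most an $\varepsilon$ fraction of every slice and that $N\ge K^4$. Given $B,R,\delta,\gamma$, an algorithm within budget returns, with probability at least $1-\beta$, matrices $\mathbf Z_k(i)$ of size at most $R\times R$ such that*

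$$\mathcal L(x)=\mathbf Z_1(x_1)\cdots\mathbf Z_d(x_d)\quad\text{for all }x .$$

*For fixed $R$, its running time is polynomial in the budget.*

The sparse part is then $\mathcal T-\mathcal L$ at every observed position. The output is a TT representation of $\mathcal L$. We do not claim to find its original ring cores.

Under uniform sampling, the factor $\sqrt N$ matches a familiar computational barrier. A rank-one sign tensor with random flips is an instance of noisy $d$-XOR. For fixed $d$, that problem is conjectured to require $n^{d/2-o(1)}$ samples in polynomial time; see [8], [9] for order three.

## IV. ROBUST TENSOR RING COMPLETION METHOD

It suffices to design algorithms for paired sampling.

**Lemma 1.** *From $O(d\sqrt N\log(nd/\beta))$ uniform positions one can extract a batch with probability at least $1-\beta$. Conditional on success, it has exactly the distribution of Section II-B.*

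The next lemma is the only property of low rank used in Theorem 1.

**Lemma 2.** *Let $\mathcal L\in\mathbb T_R$, let $c\in\mathbb R$, and let $q$ be prime. The tensors $\mathbf 1[\,|\mathcal L-c|_q<1]$ and $\mathbf 1[\mathcal L>c]$ belong to $\mathbb G_{R+1}$.*

The absolute value $|\cdot|_q$ appears only in the analysis. The algorithms never compute it.

### A. Algorithm for finding a correlated tensor

Given $\nu\ge1$ and $0<\alpha<1$, define

$$\zeta=\Big(\frac{\alpha}{2d}\Big)^2,\qquad w=e(\nu+1)\Big(\frac{2e}{\zeta}\Big)^\nu,\qquad\theta=\frac{\zeta}{3w}. \tag{3}$$

**Algorithm 1** Spectral sweep

**Input:** Values of $f:[n]^d\to[-1,1]$ on independent batches.

1. Set $\mathbf u_0=1$. For $k=1,\dots,d$, perform steps 2–4.
2. For $z\in[n]^k$, define
$$\mathbf b(z)=\mathbf u_{k-1}(z_{<k})\otimes\sqrt n\,\mathbf e_{z_k},\qquad\chi(z)=\mathbf 1\big[\|\mathbf u_{k-1}(z_{<k})\|^2\le16\theta^{-3}\big],$$
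and put $\mathbf v(z,y)=\chi(z)f(z,y)\mathbf b(z)$.
3. Average $\mathbf v(z,y)\mathbf v(z',y)^T$ over the sampled pairs with index $k$. Let $\hat{\mathbf A}$ be the symmetric part of this average.
4. Let the columns of $\mathbf P$ be orthonormal eigenvectors for all eigenvalues of $\hat{\mathbf A}$ that are at least $2\theta$. Set $\mathbf u_k=\mathbf P^T\mathbf b$. Return $\phi=0$ if there are no such eigenvalues or more than $1/\theta$ of them.
5. Return the first coordinate $\phi$ of $\mathbf u_d$.

**Lemma 3.** *Let $f$ be fixed before the batches are drawn. Algorithm 1 returns a train $\phi$ of rank at most $1/\theta$ with $\|\phi\|\le1$. With $O(\theta^{-5}\log(nd/(\theta\beta)))$ batches, with probability at least $1-\beta$,*

$$|\langle f,g\rangle|\le|\langle f,\phi\rangle|+\alpha\qquad\text{for all }g\in\mathbb G_\nu .$$

### B. Algorithm for predicting labels

Let $\ell:[n]^d\to\{0,\dots,q-1\}$ be any labeling, and put $F_c=\mathbf 1[\ell=c]$.

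**Algorithm 2** Label prediction

**Input:** Sampled values of $\ell$, and parameters $\nu,\varepsilon$.

1. Set $\alpha=\varepsilon/(8q)$ and $\pi_c=0$ for all $c$. Repeat steps 2–4 with fresh batches, at most $\lfloor\alpha^{-2}\rfloor+1$ times.
2. Put $h=\arg\max_c\pi_c$, breaking ties by the smallest label. For each $c$, run Algorithm 1 on $f_c=F_c-\pi_c$ to obtain $\phi_c$.
3. For each $c$ and each $\psi\in\{\phi_c,\mathbf 1[h=c]\}$, estimate $\langle f_c,\psi\rangle$ within $\alpha$, using a median of means on fresh uniform positions.
4. If all estimates have magnitude below $2\alpha$, leave the loop. Otherwise choose one estimate $t$ with $|t|\ge2\alpha$. Replace the corresponding $\pi_c$ by $\pi_c+\alpha\operatorname{sgn}(t)\psi$, clipped entrywise to $[0,1]$.
5. Return $h$.

**Lemma 4.** *With $(qd/\varepsilon)^{O(\nu)}\log(2n/\beta)$ batches, with probability at least $1-\beta$,*

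$$\Pr[h=\ell]\ge\sum_c\langle F_c,g_c\rangle-\varepsilon$$

*for all $g_0,\dots,g_{q-1}\in\mathbb G_\nu$ with pairwise disjoint supports.*

### C. Algorithm for robust completion

Set

$$\varepsilon_0=\varepsilon/4,\qquad D=\lceil4/\varepsilon_0\rceil,\qquad M=\lceil4D(B+1)/\varepsilon_0\rceil .$$

Let $\mathbb P$ be a set of $M$ primes in $[M,M^2]$. It exists because $M\ge256$, so there are at least $M^2/(2\ln M)\ge2M$ primes up to $M^2$.

**Lemma 5** (after [22]). *Given residues $(a_q)_{q\in\mathbb P}$, one can compute in time $\mathrm{poly}(M)$ a list of at most $D$ integers in $[-2^B,2^B]$. The list contains every integer $t$ in this interval that satisfies $t\equiv a_q\pmod q$ for at least $\varepsilon_0M$ primes of $\mathbb P$.*

**Algorithm 3** Modular robust completion

**Input:** Sampled entries of a $B$-bit tensor $\mathcal T$, and parameters $R,\varepsilon$.

1. For each $q\in\mathbb P$, run Algorithm 2 on $\mathcal T\bmod q$ with $\nu=R+1$ and accuracy $\varepsilon_0$. Call the output $h_q$.
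2. For a position $x$, let $\Lambda(x)$ be the list of Lemma 5 for the residues $(h_q(x))_{q\in\mathbb P}$.
3. For each $q$, define $\mathcal H_q(x)$ as the smallest member of $\Lambda(x)$ congruent to $h_q(x)$ modulo $q$. If there is none, set it to $0$.
4. Estimate each $\operatorname{dist}(\mathcal H_q,\mathcal T)$ within $\varepsilon_0$ on fresh uniform positions. Return the $\mathcal H_q$ with the smallest estimate.

Steps 2 and 3 are performed only at positions whose values are requested.

### D. Algorithm for exact recovery

Put $s=\lceil10R/\delta\rceil$. A *cross* consists of a list $I$ of $s$ rows and a list $J$ of $s$ columns, all independent and uniform.

**Lemma 6.** *Let $\mathbf A$ be $\delta$-spread with rank $\rho\le R$. Suppose $\operatorname{dist}(\tilde{\mathbf A},\mathbf A)\le\xi$ and $s^2\xi\le1/10$. With probability at least $1/2$, a cross is* good, *meaning that:*

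*(i) $\tilde{\mathbf A}(I,J)=\mathbf A(I,J)$, and this matrix has rank $\rho$;*

*(ii) $\tilde{\mathbf A}(z,J)=\mathbf A(z,J)$ for all but a $10s\xi$ fraction of the rows $z$, and $\tilde{\mathbf A}(I,y)=\mathbf A(I,y)$ for all but a $10s\xi$ fraction of the columns $y$.*

**Algorithm 4** Core recovery

**Input:** The tensor $\mathcal H$ of Theorem 2, fresh entries of $\mathcal T$, and $\xi=3\varepsilon/(1-2\gamma)$.

1. For each $k<d$, draw $O(\log(d/\beta))$ crosses of $\mathcal H_{[k]}$. In each, choose a largest invertible submatrix, indexed by $I'\subseteq I$ and $J'\subseteq J$. Form the candidate factors
$$\tilde{\mathbf U}=\mathcal H_{[k]}(\cdot,J'),\qquad\tilde{\mathbf V}=\mathcal H_{[k]}(I',J')^{-1}\mathcal H_{[k]}(I',\cdot).$$
2. Estimate $\operatorname{dist}(\tilde{\mathbf U}\tilde{\mathbf V},\mathcal H_{[k]})$ within $s\xi$. Among the candidates with estimate at most $22s\xi$, let $(\tilde{\mathbf U}_k,\tilde{\mathbf V}_k)$ be one of least inner dimension. Set $\tilde{\mathbf U}_0=\tilde{\mathbf V}_d=1$.
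3. For each slice $x_k=i$, take fresh uniform positions $(z,i,y)$ in that slice. Return a matrix $\mathbf Z$ that satisfies as many as possible of the linear equations
$$\tilde{\mathbf U}_{k-1}(z)\,\mathbf Z\,\tilde{\mathbf V}_k(y)=\mathcal T(z,i,y). \tag{4}$$

The factors are evaluated on demand. Steps 1 and 2 read no entries of $\mathcal T$.

### E. Algorithmic complexity

Algorithm 1 diagonalizes $d$ matrices of size at most $n/\theta$. One entry of its output costs $O(d\theta^{-2})$ operations. An entry of the output of Algorithm 2 is evaluated by replaying its $O(\alpha^{-2})$ updates at that position.

In Algorithm 3, both the number and the size of the primes are $\mathrm{poly}(B/\varepsilon)$. Hence $1/\theta=(Bd/\varepsilon)^{O(R)}$. After the failure probability is divided among all calls, the algorithm uses $(Bd/\varepsilon)^{O(R)}\log(2n/\beta)$ batches. Together with Lemma 1, this gives the budget (2) and the running times in Theorem 1.

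The system (4) has at most $R^2$ unknowns. To maximize the number of satisfied equations among $m$, enumerate all subsystems of at most $R^2$ equations and test one solution of each consistent subsystem. A largest consistent subsystem has a basis of this size, so this finds an optimum in time $m^{O(R^2)}$.

## V. EXAMPLES

### A. Rings that are spread

Suppose the row and column spaces of every $\mathcal L_{[k]}$, $k<d$, have coherence at most $\mu$. A unit vector with $m$ coordinates in such a space has squared coordinates at most $\mu R/m$. Thus $\mathcal L$ is $1/(\mu R)$-spread.

Incoherence is not needed. Suppose that all $\mathbf G_k(i)$ are invertible $r\times r$ matrices, and that the products along any $t$ consecutive cores span all $r\times r$ matrices. Then the ring is $n^{-t}$-spread.

To see this, note that a nonzero vector in the column space of $\mathcal L_{[k]}$ has the form

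$$z\mapsto\operatorname{tr}\big(\mathbf G_1(z_1)\cdots\mathbf G_k(z_k)\mathbf X\big),\qquad \mathbf X\ne0 .$$

For $k\le t$ the claim is trivial. For $k>t$, fix $z_{t+1},\dots,z_k$. The product of the corresponding matrices with $\mathbf X$ is nonzero, so some choice of $z_1,\dots,z_t$ gives a nonzero trace. Row spaces are treated in the same way.

If such cores have bounded integer entries and $n,r,t,\gamma$ are fixed, then $B=O(d)$. Theorem 3 then gives an exact representation of all $n^d$ entries from $\mathrm{poly}(d)$ paired samples in $\mathrm{poly}(d)$ time.

### B. A ring on which the convex model fails

Let $\mathcal L=(1,5)^{\otimes d}$, so that $N=2^d$. It has rank one, is $1$-spread and is $3d$-bit. For large $d$, Theorem 3 recovers it at any fixed rate $\gamma<1/2$.

**Proposition 1.** *Let $\Phi$ be any convex combination of nuclear norms of unfoldings, and let $\lambda>0$. If $\mathcal T$ differs from this $\mathcal L$ in more than $N^{0.97}$ entries, then $\mathcal L$ does not minimize $\Phi(\mathcal X)+\lambda\|\mathcal T-\mathcal X\|_1$.*

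*Proof.* Norms and inner products are unnormalized here. We have $\|\mathcal X\|_F\le\Phi(\mathcal X)\le N^{1/4}\|\mathcal X\|_F$. Let $\mathcal S=\mathcal T-\mathcal L$ have $m$ nonzero entries. If $\mathcal L$ is a minimizer, there is $\mathcal Y\in\partial\Phi(\mathcal L)\cap\lambda\,\partial\|\mathcal S\|_1$. Then

$$\lambda m=\langle\mathcal Y,\operatorname{sgn}\mathcal S\rangle\le N^{1/4}\sqrt m,\qquad\|\mathcal L\|_F\le\langle\mathcal Y,\mathcal L\rangle\le\lambda\|\mathcal L\|_1 .$$

Hence $m\le\sqrt N\,\|\mathcal L\|_1^2/\|\mathcal L\|_F^2=(36\sqrt2/26)^d<N^{0.97}$. ∎

## VI. CONCLUSION

For integer data and fixed rank, the optimal number of wrong entries in robust TR approximation can be matched up to $\varepsilon N$, efficiently and from few samples, with no incoherence assumption. A condition on supports then gives exact recovery at every random error rate below $1/2$.

The exponents are large, and we make no claim of practical speed. The convex guarantees [1], [3] allow real entries and growing ranks, which Theorem 3 does not cover. It remains open whether the dependence on the rank can be made polynomial, and whether the output of Theorem 1 can itself be a ring of rank $r$.

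## APPENDIX A: PROOF OF THEOREM 1

*Part (a).* Let $\mathcal L\in\mathbb T_R$ attain the minimum, and call that minimum $\mathrm{opt}$. Fix $q\in\mathbb P$. For $0\le c<q$, put

$$F_c=\mathbf 1[\mathcal T\equiv c \ (\mathrm{mod}\ q)],\qquad g_c=\mathbf 1[\,|\mathcal L-c|_q<1].$$

By Lemma 2, $g_c\in\mathbb G_{R+1}$. The supports of the $g_c$ are disjoint because $|c-c'|_q=1$ for $c\ne c'$.

If $\mathcal L(x)=\mathcal T(x)$, then $F_c(x)=g_c(x)=1$ for the residue $c$ of $\mathcal T(x)$. Hence $\sum_c\langle F_c,g_c\rangle\ge1-\mathrm{opt}$. Apply Lemma 4 with failure probability $\beta/(2M)$. With probability at least $1-\beta/2$,

$$\Pr[h_q\equiv\mathcal T \ (\mathrm{mod}\ q)]\ge1-\mathrm{opt}-\varepsilon_0\qquad\text{for all }q\in\mathbb P. \tag{5}$$

Let $a(x)$ be the fraction of primes $q\in\mathbb P$ with $h_q(x)\equiv\mathcal T(x)\pmod q$. We claim that, for every $x$,

$$\frac1M\,\#\{q:\mathcal H_q(x)=\mathcal T(x)\}\ge a(x)-\varepsilon_0. \tag{6}$$

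This is trivial if $a(x)<\varepsilon_0$. Otherwise $\mathcal T(x)\in\Lambda(x)$ by Lemma 5. Every other member of $\Lambda(x)$ differs from $\mathcal T(x)$ by a nonzero integer of magnitude at most $2^{B+1}$, which has at most $B+1$ prime divisors.

So at most $D(B+1)\le\varepsilon_0M$ primes confuse $\mathcal T(x)$ with another member of the list. Every remaining prime counted by $a(x)$ gives $\mathcal H_q(x)=\mathcal T(x)$. This proves (6).

Average (6) over $x$ and use (5). Some $q$ then satisfies $\operatorname{dist}(\mathcal H_q,\mathcal T)\le\mathrm{opt}+2\varepsilon_0$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(M/\beta))$ positions make all estimates in step 4 accurate with probability at least $1-\beta/2$. The selection costs at most $2\varepsilon_0$ more, so the total excess is at most $\varepsilon$. The resource bounds are those of Section IV-E.

*Part (b).* Let $m=\lceil4/\varepsilon\rceil$. For $0\le j<m$, run Algorithm 2 on $\ell_j=\mathbf 1[\mathcal T>j/m]$ with $q=2$, $\nu=R+1$, accuracy $\varepsilon/2$ and failure probability $\beta/m$. Call the output $h_j$, and return $\mathcal H=\frac1m\sum_jh_j$.

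For any $\mathcal L\in\mathbb T_R$, the tensor $g^j=\mathbf 1[\mathcal L>j/m]$ and its complement lie in $\mathbb G_{R+1}$. Lemma 4 gives

$$\mathbb E|h_j-\ell_j|\le\mathbb E|g^j-\ell_j|+\varepsilon/2 .$$

Pointwise, we also have

$$\Big|\mathcal T-\frac1m\sum_j\ell_j\Big|\le\frac1m,\qquad\frac1m\sum_j|g^j-\ell_j|\le|\mathcal L-\mathcal T|+\frac1m .$$

Therefore $\mathbb E|\mathcal H-\mathcal T|\le\mathbb E|\mathcal L-\mathcal T|+\varepsilon/2+2/m$, as required. ∎

## APPENDIX B: PROOF OF THEOREM 2

Replace by $0$ every value of $\mathcal T$ that is not an integer in $[-2^B,2^B]$. This changes only positions in $\Gamma\cup\Sigma$. Run Algorithm 3 with accuracy $\varepsilon/2$ and failure probability $\beta/2$. It reads $m\le K\sqrt N\le N/K$ entries.

Condition on the sample positions, which are independent of $\Gamma$. The output is determined by the $m$ values read. It therefore belongs to a family of at most $2^{(B+2)m}$ tensors, and this family does not depend on $\Gamma$.

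For a fixed member $\mathcal H$, let $\mathbb D=\{x:\mathcal H(x)\ne\mathcal L(x)\}$. By Hoeffding's inequality,

$$|\mathbb D\cap\Gamma|\le\gamma|\mathbb D|+\varepsilon N/4 \tag{7}$$

fails with probability at most $e^{-\varepsilon^2N/8}$. Since $m\le N/K$ and $N\ge K^4$, we have $2^{(B+2)m}e^{-\varepsilon^2N/8}\le\beta/2$ for large $C$. Thus (7) holds for the whole family with probability at least $1-\beta/2$.

Outside $\mathbb D$, the tensors $\mathcal H$ and $\mathcal L$ agree. On $\mathbb D\setminus(\Gamma\cup\Sigma)$, the tensor $\mathcal L$ matches $\mathcal T$ and $\mathcal H$ does not. When Theorem 1 and (7) both hold,

$$\begin{aligned}\frac{\varepsilon N}2&\ge N\big(\operatorname{dist}(\mathcal H,\mathcal T)-\operatorname{dist}(\mathcal L,\mathcal T)\big)\\&\ge|\mathbb D|-2|\mathbb D\cap(\Gamma\cup\Sigma)|\\&\ge(1-2\gamma)|\mathbb D|-\frac{\varepsilon N}2-2\eta N .\end{aligned}$$

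Rearranging proves the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 3

Put $\kappa=(1-2\gamma)\delta^2/10$. Since $s\le11R/\delta$, a sufficiently small $c_0$ gives

$$24s^3\xi\le1/10,\qquad480s^2\xi+\varepsilon\le\kappa. \tag{8}$$

Each probabilistic step below is run with failure probability a small constant multiple of $\beta$. Since $|\Sigma|\le\varepsilon N$, Theorem 2 gives $\operatorname{dist}(\mathcal H,\mathcal L)\le\xi$.

*1) The selected factors are correct almost everywhere.* Fix $k<d$, and let $\mathbf A=\mathcal L_{[k]}$ have rank $\rho$. For any invertible $\rho\times\rho$ submatrix,

$$\mathbf A=\mathbf A(\cdot,J')\,\mathbf A(I',J')^{-1}\mathbf A(I',\cdot). \tag{9}$$

By Lemma 6, with high probability one of the crosses drawn for this $k$ is good. By (9), its candidate has inner dimension $\rho$ and lies within $20s\xi$ of $\mathbf A$. It is thus within $21s\xi$ of $\mathcal H_{[k]}$ and passes the test in step 2.

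The selected candidate therefore has inner dimension at most $\rho$, and

$$\operatorname{dist}(\tilde{\mathbf U}_k\tilde{\mathbf V}_k,\mathbf A)\le24s\xi .$$

Apply Lemma 6 again, now to $\tilde{\mathbf A}=\tilde{\mathbf U}_k\tilde{\mathbf V}_k$, as (8) permits. A good cross exists. It contains an invertible $\rho\times\rho$ submatrix

$$\mathbf A(I'',J'')=\tilde{\mathbf U}_k(I'')\,\tilde{\mathbf V}_k(J'').$$

So the inner dimension equals $\rho$, and both factors on the right are invertible. Define

$$\mathbf U_k=\mathbf A(\cdot,J'')\,\tilde{\mathbf V}_k(J'')^{-1},\qquad\mathbf V_k=\tilde{\mathbf U}_k(I'')^{-1}\mathbf A(I'',\cdot).$$

Then $\mathbf A=\mathbf U_k\mathbf V_k$ by (9). By property (ii) of a good cross, $\mathbf U_k$ and $\tilde{\mathbf U}_k$ agree on all but a $240s^2\xi$ fraction of their rows. The same holds for the columns of $\mathbf V_k$ and $\tilde{\mathbf V}_k$.

*2) The target cores.* Put $\mathbf U_0=\mathbf V_d=1$ and $\mathbf U_d=\mathcal L$. For fixed $i$, the columns of $\mathbf U_k(\cdot,i)$ lie in the column space of $\mathbf U_{k-1}$. Hence there is a unique matrix $\mathbf Z_k(i)$ with $\mathbf U_k(z,i)=\mathbf U_{k-1}(z)\mathbf Z_k(i)$ for all $z$. These matrices satisfy

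$$\mathcal L(x)=\mathbf Z_1(x_1)\cdots\mathbf Z_d(x_d),\qquad\mathcal L(z,i,y)=\mathbf U_{k-1}(z)\mathbf Z_k(i)\mathbf V_k(y).$$

*3) Step 3 finds them.* Fix a slice $x_k=i$, and let $\omega$ be its uniform measure. For $\mathbf Z\ne\mathbf Z_k(i)$, put $\mathbf E=\mathbf Z-\mathbf Z_k(i)$ and

$$\mathbb D_{\mathbf Z}=\{(z,i,y):\mathbf U_{k-1}(z)\,\mathbf E\,\mathbf V_k(y)\ne0\}.$$

Some column of $\mathbf U_{k-1}\mathbf E$ is nonzero, so by the spread condition $\mathbf U_{k-1}(z)\mathbf E\ne0$ for at least a $\delta$ fraction of $z$. For each such $z$, the vector $\mathbf U_{k-1}(z)\mathbf E\mathbf V_k$ is nonzero on at least a $\delta$ fraction of $y$. The first assertion is trivial for $k=1$, and the second for $k=d$. Thus $\omega(\mathbb D_{\mathbf Z})\ge\delta^2$.

The sets $\mathbb D_{\mathbf Z}$ are supports of functions in a linear space of dimension at most $R^2$, so their VC dimension is at most $R^2$. This space depends only on $\mathcal L$ and $k$, and not on $\Gamma$. By F5 and Hoeffding's inequality,

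$$\omega(\mathbb D_{\mathbf Z}\cap\Gamma)\le\gamma\,\omega(\mathbb D_{\mathbf Z})+\kappa$$

holds for all slices and all $\mathbf Z$, except with probability $nd(N+1)^{R^2}e^{-2\kappa^2N/n}$. This is at most $\beta/10$ for large $C$, because $N/n\ge\sqrt N\ge KN^{1/4}$, $\kappa\ge\varepsilon$ and $R^2\le1/\varepsilon$.

Let $\mathbb B$ consist of the positions of the slice that lie in $\Sigma$ or at which one of the two estimated factors is wrong. By (8), $\omega(\mathbb B)\le\kappa$.

At each position, take the indicator that $\mathbf Z_k(i)$ satisfies (4) and subtract the indicator that $\mathbf Z$ does. The difference is at least

$$\mathbf 1_{\mathbb D_{\mathbf Z}}-2\cdot\mathbf 1_{\mathbb D_{\mathbf Z}\cap\Gamma}-2\cdot\mathbf 1_{\mathbb B}. \tag{10}$$

The mean of (10) is at least $(1-2\gamma)\delta^2-4\kappa=6\kappa$.

By F5, $m=O(\kappa^{-2}(R^2+\log(nd/\beta)))$ fresh positions estimate the means of all three indicators within $\kappa$, uniformly in $\mathbf Z$. The empirical mean of (10) is then at least $\kappa>0$. Hence $\mathbf Z_k(i)$ is the unique maximizer in step 3.

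Finally, by Chernoff's bound, $O(nm)$ uniform positions supply $m$ positions in every slice. They come from $O(m)$ batches, which is within budget. The running time follows from Section IV-E. ∎

## APPENDIX D: PROOFS OF THE LEMMAS

**Proof of Lemma 1.** For $k=d$, take $2n\le2\sqrt N$ positions. For each $k<d$, use a separate stream of positions. For each $j$, scan the positions whose last index is $j$, and select the first two that share a suffix.

There are $n^{d-k-1}\le N/n^2$ suffixes ending in $j$. Among $C'\sqrt N$ positions, for a large constant $C'$, at least $3\sqrt N/n$ end in $j$ with probability at least $0.9$. By the birthday bound, two of them then share a suffix with probability at least $1-e^{-3}$. A stream $O(\log(nd/\beta))$ times longer therefore fails for a given $(k,j)$ with probability at most $\beta/(nd)$.

Now condition on the last indices and on which positions have equal suffixes. This determines both success and the selection. By symmetry, the selected suffixes are independent and uniform in their classes. The prefixes have not been inspected, so they remain independent and uniform. ∎

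**Proof of Lemma 2.** The matrix $(\mathcal L-c)_{[k]}$ has rank at most $R+1$. Any $R+2$ of its columns therefore satisfy a nontrivial relation

$$\sum_ja_j\big(\mathcal L(z,y_j)-c\big)=0\qquad\text{for all }z .$$

Choose $j_0$ maximizing $|a_j|_q$. Then column $j_0$ is a combination of the others with coefficients of $q$-adic absolute value at most $1$. If $|\mathcal L(z,y_j)-c|_q<1$ for all $j\ne j_0$, then F1 gives the same inequality for $j_0$. So the pattern that is $0$ at $j_0$ and $1$ elsewhere never occurs.

For the second tensor, change the sign of the relation if needed so that some $a_j>0$. No row has $\mathcal L(z,y_j)>c$ exactly for those $j$ with $a_j>0$, since the sum would then be positive. ∎

**Proof of Lemma 3.** By induction, the coordinates of $\mathbf b$, and those of $\mathbf u_k$, are orthonormal functions on $[n]^k$. The recursion in step 4 is a TT representation. This gives the claims on the rank and norm of $\phi$.

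*1) Estimation.* Condition on the steps before $k$, which are independent of the pairs with index $k$. Define

$$\mathbf a(y)=\mathbb E_z[f(z,y)\mathbf b(z)],\qquad\mathbf a'(y)=\mathbb E_z[\mathbf v(z,y)],$$

and let $\mathbf A=\mathbb E_y[\mathbf a\mathbf a^T]$ and $\mathbf A'=\mathbb E_y[\mathbf a'\mathbf a'^T]$. Bessel's inequality gives $\|\mathbf a(y)\|,\|\mathbf a'(y)\|\le1$, so $\operatorname{tr}\mathbf A\le1$.

Since $\mathbb E\|\mathbf u_{k-1}\|^2\le1/\theta$, Markov's inequality gives $\Pr[\chi=0]\le\theta^2/16$. By Bessel's inequality again, $\|\mathbf a(y)-\mathbf a'(y)\|\le\theta/4$. Hence $\|\mathbf A-\mathbf A'\|\le\theta/2$.

With $m$ batches, step 3 averages $nm$ independent matrices $\mathbf X=\mathbf v(z,y)\mathbf v(z',y)^T$. Every value of $j$ is used equally often, so the average has mean $\mathbf A'$.

Put $\tau=16n\theta^{-3}$. We have $\|\mathbf v\|^2\le\tau$, and $\mathbb E_z[\mathbf v\mathbf v^T]\preceq\mathbf I$ for every $y$. Thus $\|\mathbf X\|\le\tau$, and both $\mathbb E\mathbf X\mathbf X^T$ and $\mathbb E\mathbf X^T\mathbf X$ are at most $\tau\mathbf I$.

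By F3, the average is within $\theta/2$ of $\mathbf A'$ except with probability $(2n/\theta)e^{-m\theta^5/256}$. Symmetrization does not increase the error. With the stated number of batches, with probability at least $1-\beta$,

$$\|\hat{\mathbf A}-\mathbf A\|\le\theta\quad\text{at every step}. \tag{11}$$

*2) Truncation.* Assume (11). By Weyl's inequality, the number of retained eigenvectors is at most the number of eigenvalues of $\mathbf A$ that are at least $\theta$. This is at most $1/\theta$. At $k=d$ it is at most one, because $\mathbf A$ then has rank at most one.

Let $\Pi_k$ be the orthogonal projection onto the tensors $X$ for which every $X(\cdot,y)$ lies in the span of the coordinates of $\mathbf u_k$. If no eigenvector is retained at some step, let this and all later projections be zero. The ranges are nested, $\Pi_0$ is the identity, and $\Pi_df=\langle f,\phi\rangle\phi$. Therefore

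$$f=\langle f,\phi\rangle\phi+\sum_{k=1}^d\Delta_k,\qquad\Delta_k=(\Pi_{k-1}-\Pi_k)f,\qquad\|\Delta_k\|\le1. \tag{12}$$

View $\Delta_k$ as the kernel of an operator from $L^2([n]^{d-k})$ to $L^2([n]^k)$, with uniform probability measures. In the basis $\mathbf b$, the function $\Delta_k(\cdot,y)$ has coordinates $\mathbf P^\perp\mathbf a(y)$, where $\mathbf P^\perp=\mathbf I-\mathbf P\mathbf P^T$. The squared operator norm is thus $\|\mathbf P^\perp\mathbf A\mathbf P^\perp\|$, which is at most $3\theta$ by (11).

*3) Comparison.* Let $g\in\mathbb G_\nu$. By F2, we can replace each row of $g_{[k]}$ by one of at most $w$ representative rows. This gives a binary matrix $g'$ of rank at most $w$ with $\|g-g'\|\le\sqrt\zeta$.

As an operator, $g'$ has nuclear norm at most $\sqrt w\,\|g'\|\le\sqrt w$. By (3),

$$|\langle\Delta_k,g\rangle|\le\sqrt{3\theta w}+\sqrt\zeta=\alpha/d .$$

Sum over $k$ in (12) and use $|\langle\phi,g\rangle|\le1$. ∎

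**Proof of Lemma 4.** Each $f_c$ takes values in $[-1,1]$ and is determined by earlier batches, so Lemma 3 applies. Each test function has $\|\psi\|\le1$, so $f_c\psi$ has variance at most $1$. A median of means therefore achieves accuracy $\alpha$ with failure probability $\beta'$ from $O(\alpha^{-2}\log(1/\beta'))$ positions.

There are $O(q\alpha^{-2})$ sweeps and estimates in total. A union bound and (3) give the stated number of batches. Assume that all of them succeed.

At an update, $\operatorname{sgn}(t)\langle f_c,\psi\rangle\ge\alpha$. Clipping cannot increase the distance to $F_c$, so $\|f_c\|^2$ decreases by at least $2\alpha^2-\alpha^2=\alpha^2$. Initially $\sum_c\|f_c\|^2=1$. There are thus at most $\alpha^{-2}$ updates, and the loop ends through the test in step 4.

At that point $|\langle f_c,\mathbf 1[h=c]\rangle|\le3\alpha$, and Lemma 3 gives $|\langle f_c,g_c\rangle|\le4\alpha$. The $\pi_c$ are nonnegative and the $g_c$ have disjoint supports, so $\max_c\pi_c\ge\sum_c\pi_cg_c$ pointwise. Hence

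$$\begin{aligned}\Pr[h=\ell]&=\sum_c\langle F_c,\mathbf 1[h=c]\rangle\ge\mathbb E\max_c\pi_c-3q\alpha\\&\ge\sum_c\langle\pi_c,g_c\rangle-3q\alpha\ge\sum_c\langle F_c,g_c\rangle-7q\alpha .\end{aligned}$$

Since $7q\alpha<\varepsilon$, the lemma follows. ∎

**Proof of Lemma 5.** Let $P=\prod_{q\in\mathbb P}q\le M^{2M}$, and choose an integer $a$ with $a\equiv a_q\pmod q$ for all $q\in\mathbb P$.

Consider the integer polynomials $Q(t)=\sum_{j=0}^Dc_jt^j$ with $Q(a)\equiv0\pmod P$. The vectors $(c_j2^{Bj})_{j=0}^D$ form a lattice of determinant $P\,2^{BD(D+1)/2}$. By F4 and the Cauchy–Schwarz inequality, we can find such a polynomial $Q\ne0$ that satisfies, for all $|t|\le2^B$,

$$|Q(t)|\le\sqrt{D+1}\;2^{D/4+BD/2}P^{1/(D+1)}\le2^{D(B+1)}M^{\varepsilon_0M/2}<M^{\varepsilon_0M}.$$

Suppose an integer $t$ in this range is congruent to $a$ modulo at least $\varepsilon_0M$ primes of $\mathbb P$. Their product divides $Q(t)$ and is at least $M^{\varepsilon_0M}$. Hence $Q(t)=0$. Return the integer roots of $Q$ in $[-2^B,2^B]$. ∎

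**Proof of Lemma 6.** Draw rows one at a time. While they do not span the row space, some nonzero vector of the column space vanishes at all the drawn indices. The next index lies in its support with probability at least $\delta$, and the rank then increases.

The expected number of draws needed to span is therefore at most $R/\delta$. By Markov's inequality, $s$ rows fail to span with probability at most $1/10$. The same holds for columns. When both span, $\mathbf A(I,J)$ has rank $\rho$.

Each entry of $I\times J$ is uniformly distributed, so $\tilde{\mathbf A}(I,J)\ne\mathbf A(I,J)$ with probability at most $s^2\xi\le1/10$. Each of the two fractions in (ii) has expectation at most $s\xi$, and so exceeds $10s\xi$ with probability at most $1/10$. The five failure probabilities sum to at most $1/2$. ∎

## REFERENCES

[1] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?," *J. ACM*, vol. 58, no. 3, 2011.

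[2] Q. Zhao, G. Zhou, S. Xie, L. Zhang, and A. Cichocki, "Tensor ring decomposition," arXiv:1606.05535, 2016.

[3] H. Huang, Y. Liu, and C. Zhu, "Robust tensor recovery using low-rank tensor ring," later titled "Robust low-rank tensor ring completion," arXiv:1904.00435, 2019.

[4] B. Huang, C. Mu, D. Goldfarb, and J. Wright, "Provable low-rank tensor recovery," *Optimization Online*, no. 4252, 2014.

[5] J. Q. Jiang and M. K. Ng, "Exact tensor completion from sparsely corrupted observations via convex optimization," arXiv:1708.00601, 2017.

[6] J.-F. Cai, J. Li, and D. Xia, "Provable tensor-train format tensor completion by Riemannian optimization," arXiv:2108.12163, 2021.

[7] Z. Qin and Z. Zhu, "Robust low-rank tensor train recovery," arXiv:2410.15224, 2024.

[8] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *Proc. COLT*, 2016.

[9] D. J. Foster and A. Risteski, "Sum-of-squares meets square loss: Fast rates for agnostic tensor completion," in *Proc. COLT*, 2019.

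[10] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," in *Proc. FOCS*, 2023.

[11] V. Cohen-Addad et al., "A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals," in *Proc. SODA*, 2024.

[12] I. Oseledets and E. Tyrtyshnikov, "TT-cross approximation for multidimensional arrays," *Linear Algebra Appl.*, vol. 432, 2010.

[13] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," *J. ACM*, vol. 47, no. 3, 2000.

[14] D. Ron and R. Rubinfeld, "Learning fallible deterministic finite automata," *Machine Learning*, vol. 18, 1995.

[15] A. Bakshi et al., "Learning the closest product state," in *Proc. STOC*, 2025.

[16] C. Cedillo Vayson de Pradenne and J. Cotler, "Proper agnostic learning of matrix product states and tree tensor networks," arXiv:2609.30148, 2026.

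[17] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, no. 5, 2011.

[18] E. Kushilevitz and Y. Mansour, "Learning decision trees using the Fourier spectrum," *SIAM J. Comput.*, vol. 22, no. 6, 1993.

[19] P. Gopalan, A. Klivans, and R. Meka, "Learning functions of halfspaces using prefix covers," in *Proc. COLT*, 2012.

[20] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. CCC*, 2009.

[21] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder, "Loss minimization through the lens of outcome indistinguishability," in *Proc. ITCS*, 2023.

[22] O. Goldreich, D. Ron, and M. Sudan, "Chinese remaindering with errors," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[23] P. Monsky, "On dividing a square into triangles," *Amer. Math. Monthly*, vol. 77, no. 2, 1970.

[24] A. Chernikov and A. Mennen, "Combinatorial properties of nonarchimedean convex sets," *Pacific J. Math.*, vol. 323, 2023.

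[25] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[26] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[27] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[28] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, ch. 6. Cambridge University Press, 2014.
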